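# Tuning a Single Subgoal from Returns Can Take Exponentially Many Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgoal-based exploration reduces the design of an exploration strategy to the choice of a few coordinates, which can then be tuned by Bayesian optimization. Wang, Poloczek and Jiang (2023) prove that their method asymptotically loses at most a multiple of its mesh size when the objective is drawn from a smooth Gaussian process. We ask what can be guaranteed for the actual objective, the expected return of $\epsilon$-greedy Q-learning after $\tau$ shaped interactions. For every constant step size and exploration rate in $(0,1)$, we construct undiscounted episodic MDPs, with two actions and one unit reward, in which the learner evaluates any given Boolean circuit on digits of one subgoal coordinate, with polynomial overhead. It follows that, for a small constant $c>0$, every environment-independent set of $2^{\tau^c}$ designs can miss almost the entire reward. So can every method that observes only returns, on a fresh environment in each iteration, and spends at most $2^{\tau^c}$ interactions. On the latter instances, three training environments and polynomially many interactions suffice if trajectories are observed. Conversely, for one coordinate and polynomially many states, actions and positions, a fixed set of $2^{O(\tau\log\tau)}$ designs loses nothing.

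## 1 Introduction

An agent with a sparse reward learns nothing about its task until it first reaches the goal. Subgoals can shorten this search, but someone must place them. Wang, Poloczek and Jiang (2023) treat the placement as a black-box problem. Their algorithm, BESD, proposes subgoal locations $\theta$, trains a Q-learning agent in a randomly drawn environment, observes its return, and updates a Gaussian process (GP) model. It saves interactions by also choosing the length and the number of the training runs.

Two arguments support this approach. First, $\theta$ has few coordinates even when the state has many. Second, by their Theorem 2, restricting the search to a finite set of mesh $d$ costs at most $d\,\|L_\delta\|$ in the limit, where $\|L_\delta\|$ is a high-probability Lipschitz constant. That theorem concerns a sample path $f$ of the GP. The natural improvement would be a guarantee for the true expected return $u$, with a reasonable number of designs and a reasonable training cost.

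There is some reason to expect one. The function $u$ has jumps, because the learner compares Q-values. But rewards are zero or one, positions are integers, and the learner takes a random action in a constant fraction of its steps. The number of updates to each Q-value is therefore random, and averaging over this randomness might remove the fine structure of $u$. We show that it need not, even when $\theta$ is a single number.

### 1.1 Our Contributions

We first prove a universality theorem. For each Boolean circuit $F$ on $n$ bits, there is an MDP of polynomial size in which the agent finds the goal when the subgoal lies in an interval assigned to a satisfying input of $F$, and fails when it lies away from these intervals (Theorem 1).

We then derive three lower bounds on problems with $O(n^2\log n)$ states and a learning budget polynomial in $n$ (Theorem 2). A discretization chosen in advance needs $2^{\Omega(n)}$ points. A method that sees only returns needs $2^{\Omega(n)}$ training runs, whatever its surrogate model, acquisition function, run lengths and replication counts. A method that is told each training environment in full still needs $\Omega(n/\delta^2)$ of them for accuracy $\delta\in[1/n,1/200]$. Finally, we give upper bounds showing that these three growth rates are correct up to polynomial changes in $n$ (Theorem 3).

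The lower bounds are worst-case statements about undiscounted episodic MDPs, tabular Q-learning with a constant step size, and exact arithmetic. Our environments fit the general formulation of Wang et al., but they are not gridworlds, since the agent can jump between distant positions. The degree of the polynomial overhead is large, and we have not optimized it. Nothing here contradicts their theorems about $f$.

## 2 Related Work

Our results draw on four areas. We describe the closest work in each and the ideas that we borrow.

### 2.1 Bayesian Optimization

The analysis of BESD extends consistency results for the knowledge gradient (Frazier et al., 2009; Poloczek et al., 2017). Algorithm-independent lower bounds for Bayesian optimization, such as those of Bull (2011) and Scarlett (2018), assume a GP prior or a bounded norm in a reproducing kernel Hilbert space, and are polynomial in fixed dimension. We instead ask which objectives the underlying learner can produce.

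### 2.2 Reward Shaping

Potential-based shaping is due to Ng et al. (1999). Wiewiora (2003) showed that it is equivalent to initializing the Q-table, and we use this throughout. Koenig and Simmons (1996), Zhang et al. (2021) and Gupta et al. (2022) bound the learning time under a given or optimally chosen initialization or reward signal. Our subject is the cost of finding a good signal within a fixed family.

### 2.3 Data-Driven Algorithm Design

One-parameter families with very fine structure are known for greedy heuristics (Gupta and Roughgarden, 2017) and clustering (Balcan et al., 2017). Balcan et al. (2018) show that data-independent discretization fails for branch-and-bound, and Sakaue and Oki (2022) bound the sample complexity of learning search heuristics. These lower bounds concern deterministic algorithms.

The closest work on a stochastic learner is that of Sharma and Suggala (2025), who tune bandit algorithms over a distribution of tasks. They observe that expected performance can be piecewise constant, and they bound the number of training tasks by the logarithm of the number of pieces. They also note that UCB can have exponentially many discontinuities when rewards are not i.i.d. Counting discontinuities does not give a lower bound, because the jumps may be negligible. Our oscillations have height close to one after averaging over the randomness of both the learner and a stationary environment.

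### 2.4 Computation by Learning Dynamics

General computation has been embedded in policy iteration (Fearnley and Savani, 2015), gradient descent (Chatziafratis et al., 2019; Abbe and Sandon, 2020) and replicator dynamics (Andrade et al., 2023). In our setting the learner gathers its own data, explores at a constant rate, and can read a Q-value only by visiting the state that stores it. We control errors by separating time scales, an idea used for stochastic reaction networks by Soloveichik et al. (2008). Extracting many bits from one real parameter is familiar from VC lower bounds (Bartlett et al., 1998). The information-theoretic step in Theorem 2(b) is the standard argument against learning parities from limited feedback (Blum et al., 1994; Steinhardt et al., 2016). Our contribution is to realize such computations inside $\epsilon$-greedy Q-learning with a subgoal.

## 3 Problem Formulation

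We use the framework of Wang et al., with the Gaussian potentials and the type of learner from their experiments.

### 3.1 Sparse-Reward MDPs and Subgoals

A *problem* specifies a finite state set $\mathcal S$ with a start state and terminal states, a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1]$, a number $K$ of subgoals and a budget $\tau_{\max}$. Each state has a position $x(s)\in\{-D,\dots,D\}^\ell$, and several states may share a position.

An *environment* $\xi$ specifies transition probabilities and designates some terminal states as goals. Entering a goal gives reward one, and all other rewards are zero. Every policy must terminate almost surely.

A *design* is $\theta=(\theta_1,\dots,\theta_K)\in\Theta=[-D,D]^m$, where $m=\ell K$. In each episode the subgoals are activated in order. Subgoal $k$ is completed on entering a state whose position is the lattice point nearest to $\theta_k$, with a fixed rule for ties. While it is active, every transition $s\to s'$, including one into a terminal state, earns the intrinsic reward $\gamma\Phi_k(x(s'))-\Phi_k(x(s))$, where

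$$\Phi_k(x)=w_1\exp\bigl(-\|x-\theta_k\|^2/(2w_2)\bigr).$$

There is no intrinsic reward after the last subgoal. We call a problem a *line problem* if $K=\ell=1$, $\gamma=1$ and $\mathcal A=\{0,1\}$.

### 3.2 The Learner and the Objective

The learner is tabular Q-learning on pairs $(s,i)$, where $i$ counts completed subgoals. Its table $\hat Q$ starts at zero and its step size is $\alpha\in(0,1)$. It takes a uniformly random action with probability $\epsilon\in(0,1)$ and a greedy action otherwise. After $\tau$ interactions, spread over as many episodes as needed, it outputs the greedy policy. Ties are always broken uniformly at random.

Let $u_\xi(\theta,\tau)\in[0,1]$ be the expected extrinsic return of this policy. For a distribution $\Xi$ of environments, the objective is

$$u_\Xi(\theta)=\mathbb E_{\xi\sim\Xi}\,u_\xi(\theta,\tau_{\max}).$$

The parameters $\alpha,\epsilon$ and $w_1,w_2>0$ are arbitrary but fixed, and constants may depend on them.

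### 3.3 Training and Feedback

In each iteration, a possibly randomized *method* chooses $\theta\in\Theta$, a length $1\le\tau\le\tau_{\max}$ and a number $q\ge1$ of replications. A fresh $\xi\sim\Xi$ is drawn, and the learner is run $q$ times in it at a cost of $q\tau$ interactions. At the end, the method recommends a design $\theta_{\rm rec}$.

A *return-based* method observes the average return of the $q$ learned policies, each evaluated on one episode. This class contains BESD, as well as expected improvement, confidence-bound methods and Hyperband when run in this protocol. A *trajectory-based* method sees the transitions made during training. A *fully informed* method is told $\xi$.

## 4 Programming the Subgoal Objective

We now construct a line problem in which the Q-table executes a program. The size of the construction is governed by a large integer $L$. We set $D=L+2$ and $\Delta=e^{-L^3}$.

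### 4.1 Levels and Programs

Write $\Phi=\Phi_1$, and call $\phi(s)=\Phi(x(s))-\Phi(L+2)$ the *level* of $s$. For nonterminal $s$, put $Q(s,a)=\hat Q((s,0),a)+\phi(s)$ and $V(s)=\max_aQ(s,a)$. For terminal $s$, put $V(s)=\phi(s)$, plus one if $s$ is a goal. Then $Q(s,a)$ starts at $\phi(s)$ and is updated by

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha V(s').\tag{1}$$

This holds for every transition made while the subgoal is active, unless the transition completes the subgoal at a nonterminal state.

We use six positions and name their levels, which depend on $\theta$.

| Position | $0$ | $L-1$ | $L$ | $-L$ | $L+1$ | $L+2$ |
|---|---|---|---|---|---|---|
| Level | $h$ | $t$ | $c$ | $z$ | $o$ | $0$ |

The program operates when $\theta\in J=[-1/4,1]$. There $h$ is much larger than $t$, which is much larger than the other levels. The input of the program is the ratio $z/c$.

A *program* is a list of $L$ instructions. Instruction $i$ has a test "$A_i>B_i$" and two branches, and branch $a\in\{0,1\}$ sets

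$$Y_i=(1-\alpha)\,\iota_i^a+\alpha\,S_i^a.\tag{2}$$

The operands are symbols: $A_i,B_i\in\{t,h,Y_1,\dots,Y_{i-1}\}$, $\iota_i^a\in\{0,c,z\}$ and $S_i^a\in\{h,Y_1,\dots,Y_{i-1}\}$. The last instruction is special, with $\iota_L^0=\iota_L^1=0$, $S_L^0=h$ and $S_L^1=1+h$.

Branch 1 is *permitted* unless $B_i\ge A_i+\Delta$, and branch 0 is permitted unless $A_i\ge B_i+\Delta$. An *execution* takes a permitted branch at each instruction in turn. It *accepts* if its last branch is 1. It is *clear* if $|A_i-B_i|\ge\Delta$ for all $i$, in which case it is the only execution.

### 4.2 The Environment

There is one terminal state for each of the six levels. There is also a goal at position $0$, whose value is $1+h$. Instruction $i$ has two *registers* $\mathsf X_i^0,\mathsf X_i^1$, a *selector* $\mathsf M_i$ and a *cache* $\mathsf C_i$. As the destination of a transition, a constant means the corresponding terminal state, and $Y_j$ means $\mathsf C_j$.

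A test "$A>B$" is implemented by a *ladder* with rungs $\mathsf G_1,\dots,\mathsf G_r$. The transitions are as follows.

| State | Action 0 | Action 1 |
|---|---|---|
| $\mathsf X_i^a$ | to $S_i^a$ with probability $p$, otherwise stay | to terminal $0$ |
| $\mathsf M_i$ | to $\mathsf X_i^0$ | to $\mathsf X_i^1$ |
| $\mathsf C_i$ | to $\mathsf M_i$ with probability $\rho$, otherwise stay | to terminal $0$ |
| $\mathsf G_j$, $j<r$ | to $\mathsf G_{j+1}$ or to $A$, with probability $1/2$ each | to $B$ |
| $\mathsf G_r$ | onward with probability $\kappa$, otherwise to $A$ | to $B$ |

Each register $\mathsf X_i^a$ has its own *gate*, made of five ladders in series. Going onward from a ladder leads to the first rung of the next one, or from the fifth ladder to the register. With $Y_0=h$, the five tests are

$$c>z,\qquad z>o,\qquad Y_{i-1}>t,\qquad t>Y_i,\qquad\begin{cases}A_i>B_i&\text{if }a=1,\\B_i>A_i&\text{if }a=0.\end{cases}$$

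Under either action, the start state leads to the first rung of each gate, and to each of $\mathsf C_1,\dots,\mathsf C_{L-1}$, with probability $L^{-3}$. Otherwise it leads to $\mathsf C_L$.

Register $\mathsf X_i^a$ has level $\iota_i^a$, and all other nonterminal states have position $L+2$. So that all programs share one state space, we include a copy of each register at each of its three possible positions. Unused copies are unreachable and lead to terminal $0$. The transition graph is acyclic apart from self-loops of probability less than one, so every policy terminates.

Let $\beta=\epsilon/2$, let $r$ be the least integer with $(2-\epsilon)^r\ge L^9$, and set

$$\omega=L^{-3}(\beta/2)^{5r},\quad\kappa=L^{-16}\omega,\quad P=L^{-3}\bigl[(1-\beta)^r2^{1-r}\kappa\bigr]^5,\quad\rho=L^{-9}P,\quad p=\frac{L^6}{P\,\tau_{\max}}.\tag{3}$$

Since $r=O(\log L)$, there are $O(L\log L)$ states, and $\omega,\kappa,P,\rho$ are all at least $L^{-O(1)}$.

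We say that a register *fires* when it makes its probability-$p$ transition. By (1), its first firing performs the assignment (2), and its self-loop then preserves the result. The caches let the ladders read these results while seldom visiting the registers. Each ladder turns the learner's noisy preference between two values into a large change in traffic. The first two ladders of a gate check the range of $\theta$, the third waits for the previous instruction, the fourth prevents a second firing, and the fifth chooses the branch. The agent finds the goal exactly when $\mathsf X_L^1$ fires.

### 4.3 Theoretical Analysis

We now state our results. The proofs are in Appendix A. Circuits consist of binary AND gates and NOT gates.

**Theorem 1 (Universality).** *There is a constant $C$ with the following property. Let $n\ge1$, $s\ge0$, $L\ge C(n^2+s)$ and $\tau_{\max}\ge L^C$ be integers. There are a line problem with budget $\tau_{\max}$, $D=L+2$ and $O(L\log L)$ states, disjoint intervals $I_b\subset\Theta$ for $b\in\{0,1\}^n$, and subintervals $I_b^\circ\subset I_b$ of positive length, such that every circuit $F$ with $n$ inputs and at most $s$ gates has an environment $\xi_F$ satisfying:*

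1. *$u_{\xi_F}(\theta,\tau_{\max})\ge1-1/L$ if $\theta\in I_b^\circ$ and $F(b)=1$;*
2. *$u_{\xi_F}(\theta,\tau)\le1/L$ for all $\tau\le\tau_{\max}$ if $\theta\in\Theta\setminus\bigcup_{b:F(b)=1}I_b$.*

For rational $\epsilon$ and $\tau_{\max}=L^{O(1)}$, the environment can be written down in time polynomial in $L$. By reduction from circuit satisfiability, it is then NP-hard to decide whether the best subgoal has value at least $0.99$ or at most $0.01$, even for one known environment and a budget given in unary. The next theorem needs no complexity assumption.

**Theorem 2 (Lower bounds).** *There is a constant $C'$ such that, for every sufficiently large $n$ and every $\tau_{\max}\ge n^{C'}$, some line problem with budget $\tau_{\max}$, $D=O(n^2)$ and $O(n^2\log n)$ states has the following properties.*

*(a) Let $\bar\Theta\subset\Theta$ be a possibly random set of at most $2^{n/2}$ designs, chosen independently of the environment. There is an environment $\xi$ with*

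$$\max_{\theta\in\Theta}u_\xi(\theta,\tau_{\max})\ge1-\frac1n\qquad\text{and}\qquad\mathbb E\max_{\theta\in\bar\Theta}u_\xi(\theta,\tau_{\max})\le\frac1n.$$

*(b) There is a family of environment distributions such that every return-based method using at most $2^{n/16}$ training runs has $\mathbb E\,u_\Xi(\theta_{\rm rec})\le1/n$ for some member $\Xi$. The same holds for every method that uses at most $2^{n/16}$ iterations and receives at most $n/4$ bits of feedback, of any kind, in each. In contrast, one trajectory-based method has $\mathbb E\,u_\Xi(\theta_{\rm rec})\ge1-1/n$ for every member, using three iterations and $\tau_{\max}^{O(1)}$ interactions.*

*(c) Let $1/n\le\delta\le1/200$. A fully informed method that returns a $\delta$-optimal design with probability at least $0.99$ for every $\Xi$ needs $\Omega(n/\delta^2)$ training environments.*

Part (a) applies to a uniform grid with exponentially small mesh. A bound for $u$ of the form "mesh times constant" would therefore need an exponentially large constant. Part (b) shows that refining the grid adaptively does not help a return-based method. Our last theorem limits how much worse the situation can be.

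**Theorem 3 (A lossless discretization).** *Every problem of Section 3 has a set $\bar\Theta\subset\Theta$ with*

$$\log|\bar\Theta|=O\bigl(m\,\tau_{\max}\log(2|\mathcal S||\mathcal A|)+m\log(2mD)\bigr)$$

*such that, for each $\theta\in\Theta$, some $\bar\theta\in\bar\Theta$ satisfies $u_\xi(\bar\theta,\tau)=u_\xi(\theta,\tau)$ for all $\xi$ and all $\tau\le\tau_{\max}$. Consequently, for some $N=O(\delta^{-2}\log(2|\bar\Theta|))$, a $\delta$-optimal design is found with probability at least $0.99$ by a fully informed method using $N$ environments, and by a return-based method using $N|\bar\Theta|$ runs.*

To compare the bounds, take $n=\lfloor\tau_{\max}^{1/C'}\rfloor$, and consider line problems with $|\mathcal S|,D\le\tau_{\max}^{O(1)}$ at a small constant accuracy. The worst-case size of a sufficient discretization and the worst-case cost of return-based tuning are both $\exp(\tau_{\max}^{\Theta(1)})$. The number of environments needed with full information is $\tau_{\max}^{\Theta(1)}$.

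## 5 Conclusion and Future Work

A low-dimensional subgoal parameterization does not by itself make subgoal design tractable. An efficient guarantee for BESD on the true objective must restrict the environments or the learner. On our hard distributions the obstacle is the feedback, since the trajectories contain information that the returns reveal only at exponential cost. Several questions remain.

- **Discounting.** Our registers preserve their contents because $\gamma=1$. We do not know whether the lower bounds hold for a fixed $\gamma<1$.
- **Local motion.** Gridworlds with reversible nearest-neighbor moves may admit much smaller discretizations.
- **The exponent.** The logarithm of the necessary discretization size lies between $\tau_{\max}^{c}$ and $O(\tau_{\max}\log\tau_{\max})$. We have not determined the correct power.

## A Proofs

### A.1 Proof of Theorem 1

Throughout, $L$ is sufficiently large in terms of $\alpha,\epsilon,w_1,w_2$. Define

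$$\eta=e^{-L^4},\qquad\eta_0=\eta/(4L),\qquad T=\lceil L^9/\rho\rceil,\qquad\lambda=Pp=L^6/\tau_{\max}.$$

Both $T$ and $1/P$ are $L^{O(1)}$. For a large enough $C$, the assumption $\tau_{\max}\ge L^C$ therefore gives

$$2Tp/\beta\le L^{-9},\qquad\lfloor\tau_{\max}/L^3\rfloor\ge4T.\tag{4}$$

We let training continue indefinitely and number the episodes $e=1,2,\dots$. The first $\tau_{\max}$ interactions lie within the first $\tau_{\max}$ episodes. We begin with the levels.

**Lemma 1.** *For $\theta\in J$, all six levels are nonnegative, and*

$$c\ge\sqrt\Delta,\qquad t\ge\max(c,z)+\Delta,\qquad\alpha^Lh\ge t+\Delta,\qquad o/c\le e^{-(L-1)/w_2}.$$

*The ratio $z/c$ is continuous and strictly decreasing on $J$. It equals $1$ at $\theta=0$ and $0$ at $\theta=1$. For $\theta\in\Theta\setminus J$, either $z\ge c+\Delta$ or $o\ge z+\Delta$.*

*Proof.* Let $\psi(v)=w_1e^{-v^2/(2w_2)}$. Every potential is at least $\psi(2L+4)\ge2\sqrt\Delta$.

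Let $\theta\in J$. The five nonzero positions are at distance at least $L-2$ from $\theta$, and none is farther than $L+2$. Positions $L$ and $-L$ are at least $1/2$ farther than $L-1$. Since $\psi(v+1/2)\le\psi(v)/2$ for $v\ge L-2$, we obtain nonnegativity and the first two inequalities. The third holds because $h=\Omega(1)$ and $t\le\psi(L-2)$. The fourth follows from $o/c\le\psi(L+1-\theta)/\psi(L-\theta)$.

The level $z=\psi(L+\theta)-\psi(L+2-\theta)$ is strictly decreasing in $\theta$. The level $c=\psi(L-\theta)-\psi(L+2-\theta)$ is increasing, because $\psi$ is convex beyond $\sqrt{w_2}$. These formulas give the claims about $z/c$.

If $\theta<-1/4$, then $\Phi(-L)/\Phi(L)=e^{-2L\theta/w_2}\ge2$. If $\theta>1$, then $\Phi(L+1)/\Phi(-L)=e^{(2L+1)(2\theta-1)/(2w_2)}\ge2$. This proves the last claim. ∎

By (2) and induction, every execution at $\theta\in J$ satisfies

$$Y_i\ge\alpha^ih\ge t+\Delta.\tag{5}$$

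Next we bound the firing probabilities. Call a ladder *open* if action 0 is the unique greedy action at all its rungs, and *closed* if this is so at none of them. Each rung is visited at most once per episode, so its action probabilities are determined at the start of the episode. Action 0 always has probability in $[\beta,1-\beta]$. It has probability $1-\beta$ in an open ladder and at most $1/2$ in a closed one.

Hence an episode traverses a given gate with probability at most $P$. The probability equals $P$ if all five ladders are open, and it is at most $(2-\epsilon)^{-r}P\le L^{-9}P$ if one is closed.

A stay at a register or cache lasts at most $1/\beta$ steps in expectation. Once entered, a register thus fires with probability between $\beta p$ and $p/\beta$, and a cache leads to its selector with probability at most $\rho/\beta$. If a register does not fire, the episode ends. For every $\theta$, conditionally on all earlier episodes, we obtain the following bounds for one episode.

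- **(F1)** Some register fires with probability at most $p/\beta$.
- **(F2)** Some register fires after being entered from its selector with probability at most $L\rho p/\beta^2=L^{-8}\lambda/\beta^2$.
- **(F3)** A given register fires after being entered from its gate with probability at most $\lambda/\beta$. This probability is at most $L^{-9}\lambda/\beta$ if the gate has a closed ladder, and at least $\beta\lambda$ if all its ladders are open.

We also need an averaging property. The entries of $\hat Q$ used after the subgoal is completed lie in $[0,1]$. So for every $\theta$, all entries of $Q$ and all their update targets lie in $[-w_1,1+w_1]$. Since $(1+2w_1)(1-\alpha)^{L^5}\le\eta_0$, we have:

- **(Av)** If the last $L^5$ updates of an entry all had targets at least $v$, the entry is at least $v-\eta_0$. If they all had targets at most $v$, it is at most $v+\eta_0$.

Finally, suppose an event has conditional probability at least $\pi$ in each of at least $2L^5/\pi$ episodes. By a Chernoff bound, it occurs fewer than $L^5$ times with probability at most $e^{-L^5/4}$.

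**Lemma 2.** *Suppose the lattice point nearest to $\theta$ is not $L+2$. Fix a ladder for "$A>B$" and an episode $e>T$. There is an event of probability at most $2L^{-10}$, determined by the episodes before $e$, outside which the following holds. Whenever numbers $\bar A,\bar B$ satisfy $|V(A)-\bar A|\le\eta$ and $|V(B)-\bar B|\le\eta$ throughout episodes $e-T,\dots,e-1$, the ladder is open at the start of episode $e$ if $\bar A\ge\bar B+\Delta$, and closed if $\bar B\ge\bar A+\Delta$.*

*Proof.* The rungs are visited only while the subgoal is active. Suppose the ladder is the $l$-th of its gate. In each episode, each of its $2r$ entries is updated with conditional probability at least $\omega\kappa^{l-1}$, and the agent goes onward from it with probability at most $\kappa^l$.

Consider the $r+1$ consecutive blocks of $\lceil2L^5/(\omega\kappa^{l-1})\rceil$ episodes that immediately precede $e$. Their total length is at most $L^6/(\omega\kappa^{l-1})\le T$. We exclude three events in this window.

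1. Some entry is updated fewer than $L^5$ times in some block. This has probability at most $2r(r+1)e^{-L^5/4}$.
2. The agent goes onward from the ladder. This has probability at most $L^6\kappa/\omega=L^{-10}$.
3. At some rung, $L$ consecutive uses of action 0 all fail to lead to $A$. This has probability at most $rT2^{-L}$.

The total is at most $2L^{-10}$. Outside these events, (Av) gives $|Q(\mathsf G_j,1)-\bar B|\le2\eta$ for all $j$ from the end of the first block on. Every target of $Q(\mathsf G_j,0)$ in the window is $V(A)$ or, if $j<r$, $V(\mathsf G_{j+1})$.

Suppose $\bar A\ge\bar B+\Delta$. By (Av) and induction on $k\le r$, we have $Q(\mathsf G_{r+1-k},0)\ge\bar A-(k+1)\eta$ from the end of block $k$ on. Since $(r+3)\eta<\Delta$, the ladder is open.

Suppose $\bar B\ge\bar A+\Delta$. The same induction gives $V(\mathsf G_{r+1-k})\le\bar B+(k+1)\eta$ from the end of block $k$ on. During the last block, each $Q(\mathsf G_j,0)$ and all its targets are therefore at most $v=\bar B+(r+1)\eta$. One of its last $L$ updates has target $V(A)\le v-\Delta$. Thus, at the start of episode $e$,

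$$Q(\mathsf G_j,0)\le v-\alpha(1-\alpha)^L\Delta<\bar B-2\eta\le Q(\mathsf G_j,1),$$

and the ladder is closed. ∎

The next lemma shows that the learner executes the program.

**Lemma 3.** *The environment $\xi$ built from a program has the following properties.*

*(a) If $\theta\notin J$, or if no execution at $\theta$ accepts, then $u_\xi(\theta,\tau)=O(L^{-2})$ for all $\tau\le\tau_{\max}$.*

*(b) If $\theta\in J$, $c\ge z+\Delta$, $z\ge o+\Delta$, and there is a clear accepting execution, then $u_\xi(\theta,\tau_{\max})\ge1-O(L^{-2})$.*

*Proof.* Until the goal is first reached, every transition from $\mathsf X_L^1$ has zero total reward and leads to $\mathsf X_L^1$ or to a terminal state. Its entries in $\hat Q$ therefore remain zero. The output policy is then uniform at $\mathsf X_L^1$ and has return at most $p$. For (a), it suffices to show that $\mathsf X_L^1$ fires during the first $\tau_{\max}$ episodes with probability $O(L^{-2})$.

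*Step 1: designs outside $J$.* Suppose the lattice point nearest to $\theta$ is $L+2$. Then the first transition of each episode completes the subgoal. All entries used afterwards are zero until the goal is reached, so until then every ladder is closed.

For any other $\theta\notin J$, Lemma 1 shows that one of the first two tests in the gate of $\mathsf X_L^1$ fails by at least $\Delta$. Its operands are terminal states, whose values are constant. By Lemma 2, in each episode $e>T$ that ladder is closed except with probability $2L^{-10}$.

In both cases, (F1)–(F3) bound the probability of a firing of $\mathsf X_L^1$ by $Tp/\beta+O(L^{-8}\lambda\tau_{\max})=O(L^{-2})$.

*Step 2: stored values.* From now on $\theta\in J$. The subgoal can be completed only at a terminal state, so (1) always applies, and all values are nonnegative.

At a cache, $Q(\mathsf C_j,1)=0$ at all times. Hence $V(\mathsf C_j)=Q(\mathsf C_j,0)$, and self-loops do not change this value. We ignore them when applying (Av). At a register, $Q(\mathsf X_j^a,1)\le\iota_j^a$ at all times. As long as $Q(\mathsf X_j^a,0)\ge\iota_j^a$, this entry equals $V(\mathsf X_j^a)$ and changes only when the register fires.

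Say that the run is *correct at stage $i$* at the start of an episode if the following conditions hold.

- The firings so far are exactly those of $\mathsf X_1^{a_1},\dots,\mathsf X_i^{a_i}$, once each and in this order.
- The branches $a_1,\dots,a_i$ begin an execution, with values $Y_1,\dots,Y_i$.
- The $j$-th firing set $Q(\mathsf X_j^{a_j},0)$ to within $2j\eta_0$ of $Y_j$.

A run that is correct at some episode was correct at all earlier ones. By (5) and Lemma 1, each of its firings raised the value of the register, so register values have changed only at firings.

Put $\bar Y_j=Y_j$ for $j\le i$, and $\bar Y_j=\max(\iota_j^0,\iota_j^1)$ for $j>i$. Then $\max_aV(\mathsf X_j^a)$ is within $2j\eta_0$ of $\bar Y_j$, and

$$\bar Y_j\ge t+\Delta\quad(j\le i),\qquad\bar Y_j\le t-\Delta\quad(j>i).\tag{6}$$

*Step 3: settled episodes.* Call an episode $e>2T$ *settled* if the following conditions hold.

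- No register fired in episodes $e-2T,\dots,e-1$.
- In each half of episodes $e-2T,\dots,e-T-1$, every transition $\mathsf C_j\to\mathsf M_j$ and $\mathsf M_j\to\mathsf X_j^a$ was made at least $L^5$ times.
- The exceptional event of Lemma 2 did not occur for any of the $10L$ ladders.

These conditions are determined before episode $e$. Each transition in the second condition has conditional probability at least $L^{-3}\beta^2\rho$ per episode. By (F1), (4), the Chernoff bound and Lemma 2, each $e>2T$ is unsettled with probability $O(L^{-9})$.

Suppose episode $e$ is settled and starts correct at stage $i$. Apply (Av) to the selectors in the first half of episodes $e-2T,\dots,e-T-1$, and to the caches in the second half. From the start of episode $e-T$ to the start of episode $e$,

$$|V(\mathsf C_j)-\bar Y_j|\le2(j+1)\eta_0\le\eta.\tag{7}$$

Lemma 2 now applies to every ladder. By (6), the gate of $\mathsf X_j^a$ has its third ladder closed if $j>i+1$, and its fourth ladder closed if $j\le i$. If $j=i+1$ and branch $a$ is not permitted, its fifth ladder is closed.

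*Step 4: the run stays correct.* Consider a settled episode that starts correct at stage $i$. Suppose that no register fires after being entered from a selector, or from a gate with a closed ladder.

An episode enters at most one gate, so at most one register fires. By Step 3, such a register is $\mathsf X_{i+1}^a$ for a permitted branch $a$. No cache has been visited earlier in this episode. By (1), (2) and (7), the new value is within $2(i+1)\eta_0$ of $Y_{i+1}$. The run therefore remains correct.

Correctness can thus be lost only through a firing of one of four kinds: one in the first $2T$ episodes, one after entry from a selector, one after entry from a gate in an unsettled episode, or one after entry from a gate with a closed ladder. By (F1)–(F3), the probability of losing it in the first $\tau_{\max}$ episodes is at most

$$\frac{2Tp}{\beta}+\tau_{\max}\left[\frac{L^{-8}\lambda}{\beta^2}+O(L^{-9})\,\frac{2L\lambda}{\beta}+L^{-9}\,\frac{2L\lambda}{\beta}\right]=O(L^{-2}).\tag{8}$$

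In a correct run, $\mathsf X_L^1$ can fire only if some execution accepts. This proves (a).

*Step 5: the run finishes.* Assume the hypotheses of (b), and let $E=\lfloor\tau_{\max}/L^3\rfloor$. Let $\pi_e$ be the probability that episode $e$ starts correct at a stage less than $L$. This is nonincreasing in $e$.

If such an episode is settled, then by Lemma 2, (6) and (7), all five ladders of the next register in the clear execution are open. The episode then contains a firing with conditional probability at least $\beta\lambda$. Every episode with a firing raises the stage or ends correctness. So at most $L$ episodes both start correct at a stage less than $L$ and contain a firing. Taking expectations,

$$\beta\lambda\sum_{e=2T+1}^{E}\bigl(\pi_e-O(L^{-9})\bigr)\le L.$$

By (4), $(E-2T)\lambda\ge L^3/4$, and hence $\pi_E=O(L^{-2})$.

The expected length of an episode is at most $1+5r+L(1+2/\beta)=O(L)$. By Markov's inequality, the first $E$ episodes take at most $\tau_{\max}$ interactions with probability $1-O(L^{-2})$. Together with (8), this shows that all of the following hold with probability $1-O(L^{-2})$: episode $E$ ends within the budget, it is settled, it starts at stage $L$, and the run stays correct for $\tau_{\max}$ episodes.

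On this event, $Q(\mathsf C_L,0)$, $Q(\mathsf M_L,1)$ and $Q(\mathsf X_L^1,0)$ are positive at the start of episode $E$. They remain positive because $\alpha<1$ and all targets are nonnegative. The other action at each of these three states has value zero. For $\mathsf M_L$, this is because $\mathsf X_L^0$ has level zero and does not fire. The output policy therefore reaches the goal from $\mathsf C_L$ almost surely. The start state leads to $\mathsf C_L$ with probability at least $1-3L^{-2}$, which proves (b). ∎

It remains to write a program that reads digits of $z/c$ and evaluates $F$ on them.

**Lemma 4.** *Let $L\ge C(n^2+s)$ with $C$ large enough. There are disjoint intervals $I_b\subset J$, with subintervals $I_b^\circ$ of positive length, such that each circuit $F$ with $n$ inputs and at most $s$ gates has a program with two properties. If an execution at $\theta\in J$ accepts, then $\theta\in I_b$ for some $b$ with $F(b)=1$. If $\theta\in I_b^\circ$ and $F(b)=1$, then the hypotheses of Lemma 3(b) hold.*

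*Proof.* An instruction with test $h>t$ and identical branches is an unconditional assignment. We first use three of these to compute $U_k=\alpha^kh$ for $k=1,2,3$.

*Boolean operations.* Represent true by $\alpha h$ and false by $\alpha^3h$. The outcome of any test is stored by the instruction that assigns $\alpha h$ on branch 1 and $\alpha U_2$ on branch 0. A stored bit $Y$ is read by the test $Y>U_2$, and is negated by storing the outcome of $U_2>Y$.

To compute $Y\wedge Y'$, assign $W=\alpha Y'$ if $Y>U_2$, and $W=\alpha U_3$ otherwise. Then $W=\alpha^2h$ if both bits are true, and $W=\alpha^4h$ if not. Store the outcome of $W>U_3$. All the tests in these operations have margin at least $\Delta$.

*Thresholds.* Let $g$ be the least integer with $\mu=\alpha^g\le1/2$. Put $\sigma=\mu^{n+1}$ and $G=g(n+1)$. For an integer $0\le j<2^{n+1}$ with binary digits $j_1,\dots,j_{n+1}$, most significant first, let

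$$v_j=\sum_{k=1}^{n+1}j_k\mu^k\in[0,1).$$

Since $\mu\le1/2$, we have $v_{j+1}-v_j\ge\sigma$. By Lemma 1 and $L\ge Cn$,

$$(1-\alpha)c\,\sigma/12\ge\Delta,\qquad o/c\le\sigma/4.\tag{9}$$

Starting from $Z_{G+1}=h$, the instructions $Z_k=(1-\alpha)\iota_k+\alpha Z_{k+1}$ for $k=G,\dots,0$ produce

$$Z_0=\alpha^{G+1}h+(1-\alpha)\sum_{k=0}^G\alpha^k\iota_k.$$

Run one such chain with $\iota_0=z$ and all other $\iota_k=0$. Run a second with $\iota_{gk}=j_kc$ for $1\le k\le n+1$ and all other $\iota_k=0$. Each digit $j_k$ may be a constant or a stored bit, since an instruction can branch on a stored bit. The first result minus the second is $(1-\alpha)c\,(z/c-v_j)$.

We can therefore test "$z/c>v_j$" using $O(n)$ instructions. By (9), the answer true implies $z/c>v_j-\sigma/4$, and the answer false implies $z/c<v_j+\sigma/4$. The test has margin at least $\Delta$ whenever $|z/c-v_j|\ge\sigma/4$.

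*Binary search.* For $k=1,\dots,n+1$, apply this test to the integer with digits $j_1,\dots,j_{k-1},1,0,\dots,0$, and store the answer as $j_k$. Let $j$ be the resulting integer.

If $j>0$, the last true answer concerned $v_j$, so $z/c>v_j-\sigma/4$. This also holds for $j=0$, because $z\ge0$. If $j$ is even, the final answer was false and concerned $v_{j+1}$, so $z/c<v_{j+1}+\sigma/4$.

Now compute the bit $F(j_1,\dots,j_n)\wedge\neg j_{n+1}$. So far we have used $O(n^2+s)$ instructions. Pad the program with unconditional assignments, and let instruction $L$ test this bit.

*The intervals.* Identify $b\in\{0,1\}^n$ with an integer, and define

$$I_b=\{\theta\in J:\ v_{2b}-\sigma/4<z/c<v_{2b+1}+\sigma/4\},$$

$$I_b^\circ=\{\theta\in J:\ v_{2b}+\sigma/3\le z/c\le v_{2b+1}-\sigma/3\}.$$

By Lemma 1, these are intervals of positive length. The $I_b$ are disjoint because consecutive thresholds differ by at least $\sigma$.

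An accepting execution has $j=2b$ with $F(b)=1$, so $\theta\in I_b$. Conversely, let $\theta\in I_b^\circ$ with $F(b)=1$. Then every test has margin at least $\Delta$, the search returns $2b$, and the execution accepts. By (9), we also have $c-z\ge c\sigma/3\ge\Delta$ and $z-o\ge c\sigma/12\ge\Delta$. ∎

Lemmas 3 and 4 prove Theorem 1, because the $O(L^{-2})$ terms are at most $1/L$ for large $L$. ∎

### A.2 Proof of Theorem 2

All circuits below have $O(n^2)$ gates. We apply Theorem 1 with $L$ a large constant multiple of $n^2$.

**Part (a).** The intervals $I_b$ are disjoint, so $\bar\Theta$ meets at most $2^{n/2}$ of them. Some $I_{b^*}$ is therefore met with probability at most $2^{-n/2}$. Let $F$ accept only $b^*$. In $\xi_F$, the optimum is at least $1-1/L$, while the expected maximum over $\bar\Theta$ is at most $2^{-n/2}+1/L\le1/n$.

**Part (b).** Let $k=\lfloor n/2\rfloor$. For $H\in\mathbb F_2^{k\times n}$ and $\chi\in\mathbb F_2^k$, let $\xi_{H,\chi}$ be the environment of a circuit that accepts $b$ exactly when $Hb=\chi$. Let $\Xi_b$ be the law of $\xi_{H,Hb}$ for uniform $H$.

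For $b'\ne b$, we have $\Pr[Hb'=Hb]=2^{-k}$. Theorem 1 gives

$$u_{\Xi_b}\ge1-1/L\ \text{ on }I_b^\circ,\qquad u_{\Xi_b}\le2^{-k}+1/L\ \text{ outside }I_b.\tag{10}$$

The average of $q$ returns takes at most $q+1$ values. It therefore suffices to treat methods with at most $2^{n/16}$ iterations and at most $2^{n/4}$ possible observations in each.

Let $\mathbb P_*$ be the reference law under which $H$ and $\chi$ are independent and uniform. The law $\mathbb P_b$ of $(H,Hb)$ has density $\Lambda_b=2^k\mathbf 1\{Hb=\chi\}$ with respect to it. We have $\mathbb E_*\Lambda_b^2=2^k$, and $\mathbb E_*\Lambda_b\Lambda_{b'}=1$ for $b\ne b'$. The functions $\Lambda_b-1$ are thus orthogonal, with squared norm at most $2^k$.

Fix the method's internal randomness and its past observations. Let $W_y(H,\chi)\in[0,1]$ be the probability that the next observation is $y$ when the environment is $\xi_{H,\chi}$. By Bessel's inequality,

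$$\sum_b\bigl(\mathbb P_b(y)-\mathbb P_*(y)\bigr)^2=\sum_b\bigl(\mathbb E_*[(\Lambda_b-1)W_y]\bigr)^2\le2^k\,\mathbb E_*W_y^2\le2^k\,\mathbb P_*(y).$$

Applying Cauchy–Schwarz over $b$ and then over $y$ gives

$$2^{-n}\sum_b\sum_y|\mathbb P_b(y)-\mathbb P_*(y)|\le\sqrt{2^{k-n}\,2^{n/4}}\le2^{-n/8}.$$

Couple the runs of the method under $\mathbb P_b$ and $\mathbb P_*$ maximally at each iteration. The probability that they ever differ is at most the $\mathbb P_*$-expectation of the sum of the one-step total variation distances. Averaged over $b$, this is at most $2^{n/16}2^{-n/8}=2^{-n/16}$.

Under $\mathbb P_*$, the recommendation does not depend on $b$ and lies in at most one $I_b$. Some $b$ therefore satisfies $\mathbb P_b(\theta_{\rm rec}\in I_b)\le2^{-n}+2^{-n/16}$. By (10),

$$\mathbb E\,u_{\Xi_b}(\theta_{\rm rec})\le2^{-n}+2^{-n/16}+2^{-k}+1/L\le1/n.$$

For the trajectory-based method, note that every reachable transition lies on a path of at most $5r+2$ steps from the start. By (3), for any $\theta$, the first episode follows this path with probability at least $\tau_{\max}^{-O(1)}$. Hence $q=\tau_{\max}^{O(1)}$ replications reveal all reachable transitions, except with probability $n^{-2}$.

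These transitions determine the program, and so they determine the set $\{b':Hb'=Hb\}$ that it accepts. The intersection of three such sets is $\{b\}$, except with probability at most $2^{n-3k}$. The method then recommends a point of $I_b^\circ$. Its expected value is at least $1-3n^{-2}-2^{n-3k}-1/L\ge1-1/n$.

**Part (c).** For $j\le n$ and $\chi\in\{0,1\}$, let $\xi_{j,\chi}$ be the environment of the circuit $\mathbf 1\{b_j=\chi\}$. Any distribution of labeled examples $(j,\chi)$ gives an environment distribution $\Xi$, and each example gives one training environment.

Write $\operatorname{acc}(b)=\Pr[b_j=\chi]$. Let $b(\theta)$ be the index of the interval containing $\theta$, or the zero string if there is none. By Theorem 1,

$$u_\Xi(\theta)\le\operatorname{acc}(b(\theta))+1/L,\qquad\max_\theta u_\Xi(\theta)\ge\max_b\operatorname{acc}(b)-1/L.$$

A $\delta$-optimal design thus gives a classifier in $\{0,1\}^n$ with excess error at most $\delta+2/L<2\delta$. This class has VC dimension $n$.

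Learning a class of VC dimension $n$ to excess error $\delta'<1/64$, with failure probability below $1/64$ under every distribution, requires $\Omega(n/\delta'^2)$ examples (Anthony and Bartlett, 1999, Theorem 5.2). That bound is proved by averaging over distributions, so it also covers randomized learners. Taking $\delta'=2\delta$ completes the proof. ∎

### A.3 Proof of Theorem 3

Partition $\Theta$ into at most $(2D+1)^m$ cells according to the lattice points nearest to the subgoals, and fix one cell. A *history* is a sequence of at most $\tau_{\max}$ transitions, together with their extrinsic rewards. There are at most $(2|\mathcal S|^2|\mathcal A|+1)^{\tau_{\max}}$ histories.

Within the cell, a history determines which subgoal is active at each step. Each entry of $\hat Q$ after that history is then an affine function of the potentials, with coefficients that depend on neither $\theta$ nor $\xi$.

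Introduce the $m+K\le2m$ variables

$$\zeta_{k,j}=e^{\theta_{k,j}/w_2},\qquad\zeta_{k,0}=\exp\Bigl(-\frac{\|\theta_k\|^2}{2w_2}-\frac D{w_2}\sum_{j=1}^\ell\theta_{k,j}\Bigr).$$

In these variables,

$$\Phi_k(x)=w_1e^{-\|x\|^2/(2w_2)}\,\zeta_{k,0}\prod_{j=1}^\ell\zeta_{k,j}^{\,x_j+D}$$

is a monomial of degree at most $2\ell D+1$. The greedy actions at all augmented states, after all histories, are therefore determined by the signs of at most

$$M=(2|\mathcal S|^2|\mathcal A|+1)^{\tau_{\max}}(K+1)|\mathcal S||\mathcal A|^2$$

polynomials of at most this degree.

Any $M$ real polynomials of degree at most $g\ge1$ in $v$ variables realize at most $(8egM)^v$ patterns of signs in $\{-,0,+\}$ (Warren, 1968; Goldberg and Jerrum, 1995). Form $\bar\Theta$ by choosing one design for each cell and each pattern realized in that cell. This gives the stated size.

Two designs with the same cell and pattern have the same action probabilities and the same output policy after every history. They therefore have the same value in every environment and at every $\tau\le\tau_{\max}$.

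Finally, estimate $u_\Xi(\bar\theta)$ for each $\bar\theta\in\bar\Theta$ and recommend the design with the largest estimate. A fully informed method averages $u_\xi(\bar\theta,\tau_{\max})$ over the same $N$ environments. A return-based method averages $N$ observations per design, taken with $\tau=\tau_{\max}$ and $q=1$. By Hoeffding's inequality and a union bound, $N=O(\delta^{-2}\log(2|\bar\Theta|))$ makes all estimates accurate to within $\delta/2$ with probability at least $0.99$. ∎
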